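\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs,float,indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bigO}{\mathcal{O}}

\title{Fast blockwise Gohberg-Semencul formulas with $4+o(1)$ FFTs for repeated Toeplitz solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

This paper asks how many fast Fourier transforms are needed to solve a Toeplitz system of order $n$ once its matrix has been preprocessed, as happens at every time level of implicit schemes for fractional diffusion-wave equations. The best known forms of the Gohberg-Semencul formula take six transforms of length $n$, whereas a Toeplitz product takes four. We derive an exact blockwise formula that takes $4r+2$ transforms of length $m$ whenever $rm>n$, with real transforms for real data. The choice $r=2$ already amounts to five full transforms, and a slowly growing $r$ gives the cost of four plus $\bigO(n\sqrt{\log n})$ operations. We prove that the constant four is optimal, even for symmetric positive definite systems, among all formulas that use matrix-dependent multipliers only between fixed forward and inverse transforms and couple $o(n)$ transformed values at a time. The same construction applies a preprocessed matrix of displacement rank $\delta$ in $\bigO(n\log n+\delta n)$ operations instead of $\bigO(\delta n\log n)$. Over $\mathbb{C}$ and for $\log n\ll\delta\ll n$ the count is $(4+o(1))\delta n$, which is optimal for generic matrices among linear straight-line programs. All results concern exact arithmetic.

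\section{Introduction}\label{section1}

Implicit difference schemes for space fractional equations with constant coefficients lead, on uniform grids, to long sequences of linear systems with a single Toeplitz matrix. For time distributed-order and Riesz space fractional diffusion-wave equations, Jian et al.\ \cite{Jian} obtained the systems
\begin{equation}\label{1.1}
A\mathbf{u}^k=-K\nu_\beta G_\beta\mathbf{u}^{k-1}+\mathbf{c}^k,\qquad A=\mu_0I+K\nu_\beta G_\beta,\qquad k=1,2,\ldots,N.
\end{equation}
Here $G_\beta$ is the fractional centered difference matrix of order $n$, the scalars $\mu_0,K,\nu_\beta$ are positive, and $\mathbf{c}^k$ collects the source and history terms. Since $A$ is a symmetric positive definite (SPD) Toeplitz matrix, they compute the first column of $A^{-1}$ once and then use the Gohberg-Semencul formula (GSF) at each level. Following \cite{PangSun}, they evaluate it with four complex fast Fourier transforms (FFTs) of length $n$, which is the work of eight real ones.

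The GSF \cite{GS} writes $A^{-1}$ in terms of four triangular Toeplitz matrices. Kailath et al.\ \cite{KKM} extended this representation to matrices of displacement rank $\delta$. Ammar and Gader \cite{AG} lowered its cost by bringing in circulant factors. Gohberg and Olshevsky \cite{GO} showed that, after preprocessing, $2\delta+2$ FFTs of length $n$ suffice for a cyclic displacement of rank $\delta$, and hence six for a Toeplitz inverse. Heinig and Rost \cite{HR00} reached six real transforms for real symmetric Toeplitz inverses. Bostan et al.\ \cite{BJMS} accelerated products with many vectors, while the cost for one vector remained $\bigO(\delta n\log n)$; see \cite{BKP,KN} for recent work on structured products and solvers.

A product $Ab$, however, needs only four transforms, because $A$ is the sum of a circulant and a skew-circulant matrix. This suggests the following question.
\begin{quote}
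\emph{After preprocessing, does a Toeplitz solve really need more FFT work than a Toeplitz product?}
\end{quote}
To our knowledge, neither the number six nor the bound $\bigO(\delta n\log n)$ has been improved, and no lower bound on the number of transforms has been given.

We show that, asymptotically, the answer is no. We cut the vectors into $r$ blocks and replace the shift in the displacement equation by cyclic and skew-cyclic shifts inside the blocks. The original generators then need transforms of only one block each. The change creates $2(r-1)$ new generator pairs, but one vector of each pair has just two nonzero entries and needs no transform. The resulting formula reduces to the circulant and skew-circulant form of \cite{AG,GO} when $r=1$. The general idea of trading long transforms for stored block transforms and additional pointwise products comes from power series arithmetic \cite{Bernstein,Harvey,Hoeven}. Our lower bounds build on the dimension and substitution arguments of algebraic complexity theory \cite{BCS}.

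We obtain two main results.
(1) A preprocessed Toeplitz system can be solved with $4r+2$ transforms of length $m$ for any $rm>n$, and so at the cost of four transforms of length $n$ plus $\bigO(n\sqrt{\log n})$ operations. In the model of Definition \ref{def4.1}, which allows fixed transforms of any type, length and depth, a formula for all SPD Toeplitz systems that couples at most $s$ transformed values at a time has total transform length at least $4n-10\sqrt{sn}-4$.
(2) A preprocessed matrix of displacement rank $\delta$ can be applied in $\bigO(n\log n+\delta n)$ operations. Over $\mathbb{C}$ and for $\log n\ll\delta\ll n$, the cost is asymptotically that of a matrix of \emph{ordinary} rank $\delta$, and no linear straight-line program does asymptotically better on a generic matrix.

Section \ref{section2} derives the blockwise formula. Section \ref{section3} gives the algorithm and its cost, with consequences for several right-hand sides and for matrix functions. The lower bounds are proved in Section \ref{section4}. Section \ref{section5} contains a worked example and explicit operation counts, and Section \ref{section6} concludes.

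\section{The derivation of the blockwise formula}\label{section2}

Let $\F$ be $\mathbb{R}$ or $\mathbb{C}$, and let $n\ge2$. Indices of vector entries start at $0$, and $e_i$ is the $i$-th coordinate vector. Fix positive integers $r$ and $m$ with
$$M=rm>n.$$
In \cite{Jian} the order is $n=M-1$, where $M$ is the number of grid intervals, so this notation agrees with theirs.

We pad a matrix $B\in\F^{n\times n}$, and vectors of length $n$, with zeros up to order $M$ without renaming them. In particular, the last row and the last column of $B$ vanish. Let $Z$ be the lower shift of order $M$, and write
\begin{equation}\label{2.1}
\nabla B=B-ZBZ^T=\sum_{k=1}^{\rho}g_kh_k^T,\qquad \rho\ge1.
\end{equation}
The matrix $\nabla B$ vanishes outside its leading block of order $n+1$, and that block does not depend on $M$. The rank of its leading block of order $n$ is the usual \emph{displacement rank} of $B$ \cite{KKM}. If this is at most $\delta$, we may take $\rho=\delta+2$.

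Two lemmas are required. The first is classical, and the second is the block version of the telescoping argument behind the formulas of \cite{AG,GO}.

\begin{lemma}[\cite{GS,HR84}]\label{lemma2.1}
Let $A$ be a nonsingular Toeplitz matrix of order $n$ and $B=A^{-1}$. Then $\operatorname{rank}\nabla B\le2$. If $A$ is real SPD and $l=A^{-1}e_0$, then
\begin{equation}\label{2.2}
\nabla B=\frac1{l_0}\left(aa^T-\hat a\hat a^T\right),
\end{equation}
where $a=(l_0,\ldots,l_{n-1},0,\ldots,0)^T$ and $\hat a=(0,l_{n-1},\ldots,l_0,0,\ldots,0)^T$.
\end{lemma}

\begin{proof}
We may take $M=n+1$. Write $A=[t_{i-j}]$, and let $A'=[t_{i-j}]$ with $1\le i\le n-1$ and $0\le j\le n$. Row $i$ of $A'$ begins with row $i$ of $A$ and ends with row $i-1$ of $A$. Hence row $i$ of both $A'B$ and $A'ZBZ^T$ equals $e_i^T$, and $A'\nabla B=0$. The rows of $A'$ are independent, so its kernel has dimension two.

In the SPD case, the leading block of order $n$ in \eqref{2.2} is the GSF in displacement form. The last row of $A^{-1}$ is $(l_{n-1},\ldots,l_0)$, so row $n$ of each side of \eqref{2.2} equals $-\hat a^T$. Column $n$ follows by symmetry.
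\end{proof}

Let $Z_+$ and $Z_-$ be the block diagonal matrices made of $r$ copies of the cyclic and the skew-cyclic down-shift of order $m$, respectively. Thus $Z_\pm e_{jm-1}=\pm e_{(j-1)m}$ for $1\le j\le r$, and $Z_\pm e_i=e_{i+1}$ for all other $i$. Note that $Z_\pm^m=\pm I$. For $g,h\in\F^M$, define the $M\times m$ matrices
$$C(g)=[g,Z_+g,\ldots,Z_+^{m-1}g],\qquad S(h)=[h,Z_-h,\ldots,Z_-^{m-1}h].$$
Then $C(g)$ is a column of $r$ circulant blocks, and $S(h)^T$ is a row of $r$ skew-circulant blocks.

\begin{lemma}\label{lemma2.2}
If $X-Z_+XZ_-^T=\sum_k x_ky_k^T$, then $2X=\sum_kC(x_k)S(y_k)^T$.
\end{lemma}

\begin{proof}
Multiply the hypothesis by $Z_+^i$ on the left and by $(Z_-^T)^i$ on the right, and sum over $0\le i<m$. The left-hand side telescopes to $X-Z_+^mX(Z_-^T)^m=2X$.
\end{proof}

For $1\le j\le r-1$, put
\begin{equation}\label{2.3}
d_j^\pm=e_{jm}\mp e_{(j-1)m},\qquad u_j=Z_+Be_{jm-1},\qquad v_j=ZB^Te_{jm-1}.
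\end{equation}

\begin{theorem}\label{th2.1}
Every $B\in\F^{n\times n}$ that satisfies \eqref{2.1} has the representation
\begin{equation}\label{2.4}
2B=\sum_{k=1}^{\rho}C(g_k)S(h_k)^T+\sum_{j=1}^{r-1}C(u_j)S(d_j^-)^T+\sum_{j=1}^{r-1}C(d_j^+)S(v_j)^T.
\end{equation}
\end{theorem}

\begin{proof}
If the last entry of $x\in\F^M$ is zero, then $(Z-Z_\pm)x=\sum_{j=1}^{r-1}x_{jm-1}d_j^\pm$. This applies to every column of $B$ and of $B^T$. Therefore
\begin{align*}
B-Z_+BZ_-^T&=\nabla B+Z_+B(Z-Z_-)^T+(Z-Z_+)BZ^T\\
&=\sum_{k=1}^{\rho}g_kh_k^T+\sum_{j=1}^{r-1}u_j(d_j^-)^T+\sum_{j=1}^{r-1}d_j^+v_j^T,
\end{align*}
and Lemma \ref{lemma2.2} gives \eqref{2.4}.
\end{proof}

The useful feature of \eqref{2.4} is that all blocks of $S(d_j^-)$ and $C(d_j^+)$ are $0$ or $\pm I$. If $b\in\F^M$ has the blocks $b^{(0)},\ldots,b^{(r-1)}$, then $S(d_j^-)^Tb=b^{(j-1)}+b^{(j)}$. Likewise, $C(d_j^+)w$ has $w$ in block $j$, $-w$ in block $j-1$, and zeros elsewhere.

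\section{Implementation and complexity analysis}\label{section3}

Identify a vector in $\F^m$ with a polynomial of degree less than $m$. Let $F_+$ and $F_-$ evaluate it at the roots of $z^m-1$ and $z^m+1$, respectively. These maps diagonalize the circulant and the skew-circulant matrices. For real data we keep one root from each conjugate pair, so that the result consists of $m$ real numbers. We call each application of $F_\pm$ or $F_\pm^{-1}$ a \emph{transform of length $m$}. Let $\kappa$ be a constant such that a transform costs at most $\kappa m\log_2m+\bigO(m)$ operations in $\F$ when $m$ is a power of two.

Once the eigenvalues of the blocks of $C(g_k)$, $\frac12C(u_j)$, $\frac12S(h_k)^T$ and $\frac12S(v_j)^T$ are stored, \eqref{2.4} is evaluated as follows.

\begin{algorithm}[H]
\caption{Blockwise GSF for computing $x=Bb$}
\label{alg1}
\begin{algorithmic}[1]
\small
\STATE Apply $F_-$ to $b^{(0)},\ldots,b^{(r-1)}$
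\STATE By pointwise products and sums, followed by $F_-^{-1}$, form $y_k=\frac12S(h_k)^Tb$ for $1\le k\le\rho$ and $w_j=\frac12S(v_j)^Tb$ for $1\le j\le r-1$
\STATE Apply $F_+$ to $y_1,\ldots,y_\rho$ and to $c_j=b^{(j-1)}+b^{(j)}$ for $1\le j\le r-1$
\STATE By pointwise products and sums, followed by $F_+^{-1}$, form the $r$ blocks of $\tilde x=\sum_kC(g_k)y_k+\frac12\sum_jC(u_j)c_j$
\STATE Return $x^{(j)}=\tilde x^{(j)}+w_j-w_{j+1}$ for $0\le j\le r-1$, where $w_0=w_r=0$
\end{algorithmic}
\end{algorithm}

The next two lemmas count the work of the algorithm and of its preprocessing.

\begin{lemma}\label{lemma3.1}
Algorithm \ref{alg1} computes $Bb$ with $4r+2\rho-2$ transforms, $2r(\rho+r-1)$ pointwise products and $(2r-1)(\rho+r-1)+2r-3$ vector additions, all of length $m$.
\end{lemma}

\begin{proof}
Correctness is Theorem \ref{th2.1}. Put $t=\rho+r-1$. Steps 1--4 use $r$, $t$, $t$ and $r$ transforms. Steps 2 and 4 use $rt$ pointwise products each. Steps 2--5 use $t(r-1)$, $r-1$, $r(t-1)$ and $2(r-1)$ additions.
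\end{proof}

\begin{lemma}\label{lemma3.2}
Given the vectors $g_k$ and $h_k$, the stored data can be computed with $\bigO(r^2+r\rho)$ transforms of length at most $2m$, $\bigO(m)$ products of an $r\times\rho$ matrix with a $\rho\times r$ matrix, and $\bigO((r+\rho)M)$ further operations.
\end{lemma}

\begin{proof}
Iterating \eqref{2.1} gives $B=Z^mB(Z^T)^m+\sum_{i<m}Z^i(\nabla B)(Z^T)^i$. With the convention $e_{-1}=0$, it follows that
\begin{equation}\label{3.1}
Be_{jm-1}=Z^mBe_{(j-1)m-1}+\sum_{k=1}^{\rho}\sum_{i=0}^{m-1}(h_k)_{jm-1-i}Z^ig_k.
\end{equation}
The double sum is the coefficient vector of $\sum_kg_k(z)h_{kj}(z)\bmod z^M$, where $h_{kj}(z)=\sum_{i<m}(h_k)_{jm-1-i}z^i$. Write $g_k(z)=\sum_{i<r}z^{im}g_{ik}(z)$ with $\deg g_{ik}<m$. All the double sums are then read off from the single polynomial matrix product $[g_{ik}][h_{kj}]$, which we compute by evaluation at the $2m$-th roots of unity. Recurrence \eqref{3.1} yields all $u_j$ in $\bigO(rM)$ more operations. The same argument for $B^T$ yields the $v_j$. Finally, each stored block needs one transform of length $m$.
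\end{proof}

\subsection{Toeplitz systems}\label{section3.1}

\begin{theorem}\label{th3.1}
Let $A\in\F^{n\times n}$ be a nonsingular Toeplitz matrix. After a preprocessing that does not depend on $b\in\F^n$, the vector $A^{-1}b$ can be computed
\begin{enumerate}
\item[(i)] with $4r+2$ transforms of length $m$ and $\bigO(r^2m)$ other operations, for any $r,m$ with $rm>n$;
\item[(ii)] in $4\kappa n\log_2n+\bigO(n\sqrt{\log n})$ operations in total.
\end{enumerate}
If $A$ is real SPD and $l=A^{-1}e_0$ is given, the preprocessing for (ii) takes $\bigO(n\log^{3/2}n)$ operations and stores $\bigO(n\sqrt{\log n})$ numbers.
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas \ref{lemma2.1} and \ref{lemma3.1} with $\rho=2$. For a number $R\in[1,n]$, choose $m$ to be a power of two and $r$ as follows:
\begin{equation}\label{3.2}
\frac n{2R}<m\le\frac nR,\qquad r=\Big\lfloor\frac nm\Big\rfloor+1.
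\end{equation}
Then $r\le2R+1$ and $n<M\le n+n/R$. The total length of the transforms is $4M+2m\le4n+6n/R$, so the cost is
$$4\kappa n\log_2n+\bigO\Big(\frac{n\log n}{R}+Rn\Big).$$
Taking $R=\sqrt{\log_2n}$ proves (ii). The last claim follows from \eqref{2.2} and Lemma \ref{lemma3.2}.
\end{proof}

Since $K\nu_\beta G_\beta=A-\mu_0I$, the scheme \eqref{1.1} can be written as $\mathbf{u}^k=A^{-1}(\mu_0\mathbf{u}^{k-1}+\mathbf{c}^k)-\mathbf{u}^{k-1}$. The $4r+2$ short real transforms are therefore the only spatial transforms in a time step. The cost of forming $\mathbf{c}^k$ is not affected.

\subsection{Matrices of larger displacement rank}\label{section3.2}

\begin{theorem}\label{th3.2}
Let $B\in\mathbb{C}^{n\times n}$ have displacement rank at most $\delta$, where $1\le\delta\le n$. After preprocessing, $Bb$ can be computed with at most
\begin{equation}\label{3.3}
4\delta n+4\kappa n\log_2n+\bigO\big(n\sqrt{\delta\log n}\big)
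\end{equation}
complex additions, subtractions and multiplications by stored constants. In particular, the cost is $\bigO(n\log n+\delta n)$, uniformly in $\delta$.
\end{theorem}

\begin{proof}
Take $\rho=\delta+2$, and use \eqref{3.2} with $R=\sqrt{\delta\log_2n}\in[1,n]$. By Lemma \ref{lemma3.1}, the transforms have total length $4M+(2\delta+2)m=4n+\bigO(\delta n/R)$. Since $\delta\log_2n=R^2$, they cost at most $4\kappa n\log_2n+\bigO(Rn)$. The products and additions cost at most $4(\rho+r)M$. This is $4\delta n+\bigO(Rn)$, because $r=\bigO(R)$ and $\delta(M-n)\le\delta n/R\le Rn$. The last statement follows from $2R\le\delta+\log_2n$.
\end{proof}

There is also a gain when the preprocessing is included. Let $\omega$ be such that matrices of order $k$ can be multiplied in $\bigO(k^\omega)$ operations. Over $\mathbb{C}$, the bound of \cite[Theorem 2]{BJMS} for a product with $\delta\ge2$ vectors is $\bigO(\delta^{\omega-1}n+\delta n\log n\log\delta)$. The factor $\log\delta$ can be removed.

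\begin{corollary}\label{cor3.3}
Given a displacement generator of length $\delta\le n$ for $B\in\mathbb{C}^{n\times n}$, the product of $B$ with an $n\times\delta$ matrix can be computed in $\bigO(\delta^{\omega-1}n+\delta n\log n)$ operations, with no prior preprocessing.
\end{corollary}

\begin{proof}
The generator expresses $B$ as a sum of $\delta$ products of triangular Toeplitz matrices \cite{KKM}. This gives row and column $n-1$ of $B$, and hence \eqref{2.1} with $\rho=\delta+2$, in $\bigO(\delta n\log n)$ operations. Use \eqref{3.2} with $R=\delta$, and run Algorithm \ref{alg1} on all $\delta$ vectors together. At each root, Steps 2 and 4 become products of matrices with dimensions $\bigO(\delta)$. Including Lemma \ref{lemma3.2}, we need $\bigO(m)$ such products, $\bigO(\delta^2)$ transforms of length at most $2m$, and $\bigO(\delta n)$ other operations. The claim follows from $m\le n/\delta$.
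\end{proof}

Multistage and exponential integrators apply a fixed rational function of the Toeplitz matrix at every time level. Such functions have low displacement rank, as exploited in \cite{KL}, and the usual representation costs $\bigO(dn\log n)$ per vector for degree $d$.

\begin{corollary}\label{cor3.4}
Let $A$ be a Toeplitz matrix, and let $f=p/q$ with $\deg p,\deg q\le d$ and $q(A)$ nonsingular. After preprocessing, $f(A)b$ can be computed in $\bigO(n\log n+dn)$ operations. If $A$ is SPD, $t\ge0$ and $0<\varepsilon<1$, then after a preprocessing that depends on $A$, $t$ and $\varepsilon$, the vector $e^{-tA}b$ can be computed with error at most $\varepsilon\|b\|_2$ in $\bigO(n\log(n/\varepsilon))$ operations, uniformly in $t$ and $A$.
\end{corollary}

\begin{proof}
Let $P$ be the cyclic shift of order $n$. The matrix $AP-PA$ vanishes outside its first row and last column, so its rank is at most two. Writing $q(x)p(y)-p(x)q(y)=(x-y)\sum_{i,j<d}c_{ij}x^iy^j$, we get
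$$q(A)\big(Pf(A)-f(A)P\big)q(A)=\sum_{i<d}A^i(AP-PA)\sum_{j<d}c_{ij}A^j.$$
Hence $f(A)-Pf(A)P^T$ has rank at most $2d$. Replacing $P$ by the lower shift changes only one row and one column, so Theorem \ref{th3.2} applies with $\delta=\min\{2d+2,n\}$. For the second claim, there are rational functions of degree $d$ whose uniform distance from $e^{-x}$ on $[0,\infty)$ decays geometrically in $d$ \cite{CMV}. Thus $d=\bigO(1+\log(1/\varepsilon))$ suffices.
\end{proof}

\section{Optimality analysis}\label{section4}

We now show that the constant $4$ in Theorem \ref{th3.1} and the term $4\delta n$ in \eqref{3.3} are best possible, each in a model specified below. For the first we must say what a formula based on transforms is.

\begin{definition}\label{def4.1}
A \emph{transform scheme} over $\F$ starts from the entries of $b\in\F^n$, which are called ordinary values, and performs a fixed finite sequence of steps of three kinds.
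\begin{enumerate}
\item[(a)] A fixed linear combination of ordinary values gives a new ordinary value.
\item[(b)] A \emph{forward transform} applies a fixed matrix to ordinary values. Its outputs are called spectral values, and each carries a fixed label, its \emph{frequency}.
\item[(c)] An \emph{inverse transform} applies a fixed matrix to a list of inputs and returns ordinary values. Each input carries a fixed frequency and is a linear combination of the spectral values of that frequency computed so far. The coefficients are called \emph{multipliers}.
\end{enumerate}
The result is a fixed list of $n$ ordinary values. Only the multipliers may depend on the matrix to be applied, and they may do so in any way. The \emph{length} $\ell$ is the total number of outputs of forward transforms and inputs of inverse transforms. The \emph{width} $s$ is the largest number of these that share one frequency.
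\end{definition}

Any formula built by sums and products from fixed matrices and from matrices diagonalized by fixed Fourier, sine, cosine or Hartley transforms is such a scheme. Zero padding, mixed lengths and reuse of transforms are allowed. Over $\mathbb{R}$, where a complex number counts as two values, the formula used in \cite{Jian} has length $8n$, and a formula with six real transforms has length $6n$. Algorithm \ref{alg1} with $\rho=2$ has length $(4r+2)m$ and width at most $4r+2$. Some limit on the width is necessary, since a dense product is a scheme of length $2n$ with a single frequency. A matrix-dependent scaling of ordinary values is charged as if the identity were a transform.

The proof needs two lemmas on symmetric Toeplitz matrices. For a nonzero $x\in\F^n$, let $x(z)=\sum_ix_iz^i$, and call the rational function $\pi(x)=x(z)/x(1/z)$ the \emph{phase} of $x$.

\begin{lemma}\label{lemma4.1}
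(i) If $x,y\ne0$ and $y^TWx=0$ for all real symmetric Toeplitz matrices $W$, then $\pi(x)=-\pi(y)$.
(ii) The vectors of any one phase, together with $0$, form a subspace of dimension at most $(n+1)/2$.
\end{lemma}

\begin{proof}
The hypothesis of (i) says that $\sum_{|i-j|=k}y_ix_j=0$ for all $k\ge0$. This is equivalent to $x(z)y(1/z)+x(1/z)y(z)=0$, which gives (i).

For a fixed phase $\pi$, the condition $x(z)=\pi(z)x(1/z)$ is linear in $x$. Let $\operatorname{val}x$ be the lowest exponent occurring in $x(z)$. The order $c$ of $\pi$ at $z=0$ equals $\operatorname{val}x+\deg x$ for every nonzero solution $x$. Hence $\max\{0,c-n+1\}\le\operatorname{val}x\le c/2$, and this interval has length at most $(n-1)/2$. A subspace of dimension $d$ contains vectors with $d$ different values of $\operatorname{val}$, so $d\le(n+1)/2$.
\end{proof}

\begin{lemma}\label{lemma4.2}
For $1\le i\le k$, let $U_i\in\F^{n\times p_i}$ and $V_i\in\F^{q_i\times n}$, where $p_i\le p$ and $q_i\le q$. If every real symmetric Toeplitz matrix of order $n$ has the form $\sum_{i=1}^kU_i\Theta_iV_i$ for some matrices $\Theta_i$, then
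$$p+q\ge\frac{4(n-1)}{k+2}.$$
\end{lemma}

\begin{proof}
For $I\subseteq\{1,\ldots,k\}$, put $X_I=\bigcap_{i\in I}\ker V_i$ and $Y_I=\bigcap_{i\in I}\ker U_i^T$, with $X_\emptyset=Y_\emptyset=\F^n$. Call a subspace \emph{mixed} if it contains nonzero vectors of different phases. If $x\in X_I$ and $y\in Y_{I^c}$, then $y^TWx=0$ for every real symmetric Toeplitz matrix $W$. Lemma \ref{lemma4.1}(i) therefore gives
\begin{equation}\label{4.1}
X_I\text{ mixed}\ \Longrightarrow\ Y_{I^c}=\{0\},\qquad Y_I\text{ mixed}\ \Longrightarrow\ X_{I^c}=\{0\}.
\end{equation}
Let $a$ be the largest size of a set $I$ with $X_I$ mixed, and let $c\ge1$ be the smallest size of a set $I$ with $X_I=\{0\}$. Define $a'$ and $c'$ in the same way from the $Y_I$. These numbers exist by \eqref{4.1}, because $\F^n$ is mixed: $\pi(e_0)=1$ and $\pi(e_1)=z^2$. Moreover, \eqref{4.1} shows that
\begin{equation}\label{4.2}
a+c'\le k,\qquad a'+c\le k.
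\end{equation}

We claim that
\begin{equation}\label{4.3}
q\ge\frac{n-1}2\Big(\frac1{a+2}+\frac1c\Big).
\end{equation}
Since $\dim X_I\ge n-|I|q$, we have $cq\ge n$. This proves \eqref{4.3} if $c\le a+2$.

Suppose that $c\ge a+3$. Then every $X_I$ with $|I|\in\{a+1,a+2\}$ is nonzero and not mixed, so it has a single phase. If two sets $I,I'$ of size $a+1$ differ by the exchange of one element, then $X_I\cap X_{I'}=X_{I\cup I'}\ne\{0\}$, and their phases agree. Any two sets of size $a+1$ are linked by such exchanges. By Lemma \ref{lemma4.1}(ii), all $X_I$ with $|I|=a+1$ thus lie in one subspace $\mathcal{L}$ of dimension $d\le(n+1)/2$.

Take $I^*$ with $|I^*|=c$ and $X_{I^*}=\{0\}$. Among the rows of the matrices $V_i$, $i\in I^*$, choose $d$ rows that are linearly independent as functionals on $\mathcal{L}$. Let $I\subset I^*$ consist of the $a+1$ indices that supply the most of these rows. Together they supply at least $(a+1)d/c$ of them. Since $X_I\subseteq\mathcal{L}$,
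$$n-(a+1)q\le\dim X_I\le d-\frac{(a+1)d}c,\qquad\text{and so}\qquad q\ge\frac{n-d}{a+1}+\frac dc.$$
The last expression decreases in $d$ because $c>a+1$. Substituting $d=(n+1)/2$ proves \eqref{4.3}.

The same argument gives \eqref{4.3} for $p,a',c'$. Adding the two bounds, and using \eqref{4.2} with the inequality $1/x+1/y\ge4/(x+y)$, we obtain
$$p+q\ge\frac{n-1}2\Big[\Big(\frac1{a+2}+\frac1{c'}\Big)+\Big(\frac1{a'+2}+\frac1c\Big)\Big]\ge\frac{4(n-1)}{k+2}.$$
\end{proof}

\subsection{The number of transforms}\label{section4.1}

\begin{theorem}\label{th4.1}
Let $\Omega$ be a nonempty open set of nonsingular matrices in the space of real symmetric Toeplitz matrices of order $n$. Suppose that a transform scheme of length $\ell$ and width $s$ computes $b\mapsto A^{-1}b$ for every $A\in\Omega$, with suitable multipliers. Then
\begin{equation}\label{4.4}
\ell\ge4n-10\sqrt{sn}-4.
\end{equation}
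The same bound holds for $b\mapsto Ab$.
\end{theorem}

\begin{proof}
We first remove the depth of the scheme by differentiating with respect to $A$. Let $\xi$ collect all outputs of forward transforms, let $\eta$ collect all inputs of inverse transforms, and let $x$ be the result. There are fixed matrices $E_1,\ldots,E_4$ such that
$$\xi=E_1b+E_2\eta,\qquad\eta=\Gamma\xi,\qquad x=E_3b+E_4\eta.$$
The matrix $\Gamma$ of multipliers is block diagonal, with one block $\Gamma_f$ of size $p_f\times q_f$ for each frequency $f$. Here $1\le p_f+q_f\le s$ and $\sum_f(p_f+q_f)=\ell$. A spectral value depends only on earlier ones, so $E_2\Gamma$ is nilpotent. The scheme thus applies the matrix
$$\Phi(\Gamma)=E_3+E_4\Gamma(I-E_2\Gamma)^{-1}E_1,$$
which is a polynomial in the multipliers.

We may assume that $\Omega$ is an open ball. After splitting complex multipliers into real and imaginary parts, the pairs $(A,\Gamma)$ with $A\in\Omega$ and $A\Phi(\Gamma)=I$ form a semialgebraic set that projects onto $\Omega$. We use two standard facts \cite[Chapters 6 and 7]{Dries}: such a set contains the graph of a semialgebraic map on $\Omega$, and a semialgebraic map on $\Omega$ is $C^1$ on some nonempty open subset. Fix $A$ in that subset, and differentiate $\Phi(\Gamma(A))=A^{-1}$ in the direction of any real symmetric Toeplitz matrix $W$. This gives
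$$-A^{-1}WA^{-1}=E_4(I-\Gamma E_2)^{-1}\,\dot\Gamma\,(I-E_2\Gamma)^{-1}E_1,$$
where $\dot\Gamma$ has the same block structure as $\Gamma$. Hence
\begin{equation}\label{4.5}
W=\sum_fU_f\dot\Gamma_fV_f,
\end{equation}
with matrices $U_f\in\F^{n\times p_f}$ and $V_f\in\F^{q_f\times n}$ that do not depend on $W$. Differentiating $\Phi(\Gamma(A))=A$ gives \eqref{4.5} for the product as well.

Next we merge the frequencies into $k$ balanced groups. By \eqref{4.5}, $\ell>0$. Put $\lambda=\ell^{-1}\sum_fq_f$. The numbers $\theta_f=q_f-\lambda(p_f+q_f)$ sum to zero and lie in $[-\lambda s,(1-\lambda)s]$. Order them by taking next a nonpositive one when the current partial sum is nonnegative, and a positive one otherwise. All partial sums then stay in this interval, so any run of consecutive $\theta_f$ has a sum of modulus at most $s$.

If $t_f$ is the sum of $p_{f'}+q_{f'}$ over the frequencies $f'$ preceding $f$, assign $f$ to group $1+\lfloor kt_f/\ell\rfloor$. Each group is a run, possibly empty, with $\sum(p_f+q_f)\le\ell/k+s$. Within a group we therefore have
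$$\sum q_f\le q:=\lambda\Big(\frac\ell k+s\Big)+s,\qquad\sum p_f\le p:=(1-\lambda)\Big(\frac\ell k+s\Big)+s.$$
Concatenate the $U_f$ and stack the $V_f$ of each group. By \eqref{4.5} and Lemma \ref{lemma4.2}, $\ell/k+3s\ge4(n-1)/(k+2)$, so
$$\ell\ge4n-4-\frac{8n}{k+2}-3sk.$$
If $s\le n$, the choice $k=\lfloor2\sqrt{n/s}\rfloor$ gives \eqref{4.4}. If $s>n$, the right-hand side of \eqref{4.4} is negative.
\end{proof}

\begin{corollary}\label{cor4.2}
Let $s(n)\to\infty$ and $s(n)=o(n)$. The least length of a transform scheme of width at most $s(n)$ that solves all real SPD Toeplitz systems of order $n$ is $(4+o(1))n$.
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{th4.1}. For the upper bound, use Algorithm \ref{alg1} with $\rho=2$, $r=\lfloor(s(n)-2)/4\rfloor$ and $m=\lfloor n/r\rfloor+1$. Its length is at most $4n+2n/r+4r+2$.
\end{proof}

These bounds concern formulas that, like the GSF, are valid on an open set of symmetric Toeplitz matrices. They do not restrict methods designed for the special matrices in \eqref{1.1}.

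\subsection{The dependence on the displacement rank}\label{section4.2}

A \emph{linear straight-line program} starts from the entries of $b$. In each step it adds or subtracts two earlier values, or multiplies one by a complex constant. The program in Theorem \ref{th3.2} is of this kind. The following bound is the classical dimension count \cite{BCS}, applied to our class of matrices.

\begin{theorem}\label{th4.3}
Let $1\le\delta\le n$. For a generic $B\in\mathbb{C}^{n\times n}$ of displacement rank at most $\delta$, every linear straight-line program for $b\mapsto Bb$ has at least $4\delta n-2\delta^2-n$ steps. Consequently, if $\delta/\log n\to\infty$ and $\delta/n\to0$, the least number of steps for a generic $B$ is $(4+o(1))\delta n$.
\end{theorem}

\begin{proof}
The displacement operator of order $n$ is a linear bijection, since the shift is nilpotent. The matrices in question therefore form an irreducible variety of dimension $D=\delta(2n-\delta)$.

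Fix a program with $\mu$ multiplications and $\nu$ additions or subtractions, and let its constants vary. The matrices it computes form a set of dimension at most $\mu$. The dimension is also at most $\nu+n$. To see this, restrict to nonzero constants, which does not change the closure of the set. Write each value as a nonzero scalar times a normalized linear form, starting from the inputs. A multiplication changes only the scalar. An addition $c_1f_1\pm c_2f_2=c_1(f_1+tf_2)$ creates a normalized form with one new parameter $t$. The $n$ outputs contribute $n$ further scalars.

If $\mu+\nu<2D-n$, then $\min\{\mu,\nu+n\}<D$. There are finitely many such programs up to the values of the constants, so together they cover only a subset of a proper subvariety. This proves the lower bound. The matching upper bound is \eqref{3.3}.
\end{proof}

\section{Examples and operation counts}\label{section5}

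This section checks \eqref{2.4} on a small matrix and shows that the saving is already present at moderate sizes. The figures are derived operation counts, not measured times.

\begin{example}\label{example1}
Let $n=3$, $r=m=2$ and $A=G_2=\operatorname{tridiag}(-1,2,-1)$.
\end{example}

Here $l=\frac14(3,2,1)^T$, $u_1=\frac14(4,2,0,2)^T$ and $v_1=\frac14(0,2,4,2)^T$. With the generators \eqref{2.2}, the three sums in \eqref{2.4}, each multiplied by four, are
$$\begin{bmatrix}2&4&2&0\\0&4&0&0\\2&0&2&-4\\0&0&0&-4\end{bmatrix}
+\begin{bmatrix}4&2&4&2\\2&4&2&4\\0&2&0&2\\2&0&2&0\end{bmatrix}
+\begin{bmatrix}0&-2&-4&-2\\2&0&2&-4\\0&2&4&2\\-2&0&-2&4\end{bmatrix}
=\begin{bmatrix}6&4&2&0\\4&8&4&0\\2&4&6&0\\0&0&0&0\end{bmatrix}.$$
The right-hand side is $8A^{-1}$ padded with zeros, as required.

\begin{example}\label{example2}
Let $A$ be the real matrix in \eqref{1.1} with $n=M-1$, where $M=rm$ and $m\ge4$ is a power of two.
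\end{example}

The real split-radix FFT computes $F_+$ in $2m\log_2m-4m+6$ real operations \cite{Sorensen}. For $F_-$, form the numbers $(x_j+\mathbf{i}x_{j+m/2})e^{\pi\mathbf{i}j/m}$, $0\le j<m/2$, in $3m-8$ operations. Then apply a complex split-radix FFT of length $m/2$, which takes $2m\log_2m-5m+8$. The inverse transforms are the transposed programs, up to scalings that we absorb into the stored data, and have the same cost. A pointwise product takes at most $3m$ operations. Half of the $4r+2$ transforms are of each type, so by Lemma \ref{lemma3.1} one solve takes at most
\begin{equation}\label{5.1}
M\Big[\Big(8+\frac4r\Big)\log_2\frac Mr+8r-3-\frac{10}r\Big]+12r+6
\end{equation}
real operations. With the same routines, a Toeplitz product by the circulant plus skew-circulant splitting takes at most $M(8\log_2M-5)+12$.

\begin{table}[H]\small
\begin{center}
\caption{Real operations divided by $M$ for Example \ref{example2}, omitting the additive constants.}
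\label{tab1}
\begin{tabular}{ccccc}
\toprule
 & \multicolumn{3}{c}{Solve $A^{-1}b$} & Product $Ab$\\
\cmidrule(lr){2-4}
$M$ & $r=1$ (six FFTs) & $r=2$ & $r=4$ & \\
\midrule
general & $12\log_2M-5$ & $10\log_2M-2$ & $9\log_2M+8.5$ & $8\log_2M-5$\\
$2^{6}$ & 67 & \textbf{58} & 62.5 & 43\\
$2^{11}$ & 127 & 108 & \textbf{107.5} & 83\\
$2^{16}$ & 187 & 158 & \textbf{152.5} & 123\\
$2^{20}$ & 235 & 198 & \textbf{188.5} & 155\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

Table \ref{tab1} evaluates \eqref{5.1}. Two blocks already improve on the six-transform formula throughout the range $2^6\le M\le2^{11}$ used for the one-dimensional timings in \cite{Jian}. The best entry saves about $15\%$ at $M=2^{11}$ and about $20\%$ at $M=2^{20}$. By Theorem \ref{th3.1}, the saving tends slowly to one third when $r$ grows like $\sqrt{\log M}$.

\section{Conclusion}\label{section6}

We have derived an exact blockwise GSF with which a preprocessed Toeplitz solve costs asymptotically the same as the usual four-transform Toeplitz product. Among transform schemes of width $o(n)$, no formula valid for all SPD Toeplitz matrices has a smaller constant. For displacement rank $\delta$, the formula lowers the cost of a preprocessed product from $\bigO(\delta n\log n)$ to $\bigO(n\log n+\delta n)$. Over $\mathbb{C}$ and for $\log n\ll\delta\ll n$, it attains the optimal leading constant for generic matrices among linear straight-line programs. We have not analyzed rounding errors or memory traffic, and the two-dimensional systems of \cite{Jian} are not treated. It also remains open whether length $(4+o(1))n$ can be reached for solves with bounded width.

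\end{document}
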